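# PC-WS: Filter Stability Along One Policy Suffices for Learning under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in partially observable environments commonly act on a window of recent observations. The usual justification is filter stability: the Bayes filter forgets its prior, so the window is nearly a state. This justifies planning, but existing learning guarantees for windows that are only approximately Markov also assume observability, or assume that exploration is unnecessary. We show that neither assumption is needed. The *Policy Cover–Window Search* (PC-WS) algorithm works in any environment of rank $d$, including any POMDP with $d$ hidden states. With $O$ observations, $A$ actions, horizon $H$ and windows of length $L$, it runs in time $(OA)^{CL}\,\mathrm{poly}(d,H,1/\epsilon)$ without oracles. It competes with every policy $\pi$ up to error $\epsilon+\widetilde O(H^{5/2}\sqrt{d\,\eta_L(\pi)})$, where $\eta_L(\pi)$ measures filter instability along the trajectories of $\pi$ alone. The dependence $\sqrt{d\,\eta_L(\pi)}$ is optimal. As a consequence, we obtain quasi-polynomial time learning under a multi-step observability condition that is imposed only on the comparator and allows more states than observations.

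## 1 Introduction

Learning in a partially observable Markov decision process (POMDP) can require exponentially many episodes (Krishnamurthy et al., 2016). In practice, one often treats the last $L$ steps as the state. If the Bayes filter forgets its initialization within $L$ steps, this is nearly correct, and one hopes to learn in time polynomial in $(OA)^L$, the number of windows.

The difficulty is exploration. Filter stability bounds an *average* error, whereas an exploring agent seeks out rare windows. The usual change-of-measure argument can multiply the error by $(OA)^L$, which overwhelms even an error that decays like $e^{-cL}$.

Golowich et al. (2022b) overcame this for $\gamma$-observable POMDPs, in which the distribution of one observation determines the distribution of the hidden state. This requires at least as many observations as states. Song et al. (2025) point out the remaining gap: the heuristic that a stable filter makes learning efficient runs into compounding errors, and their rigorous version of it assumes observability in addition.

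This paper asks whether filter stability by itself suffices for efficient learning. The answer is yes, and it is enough that the filter be stable along the one policy with which we wish to compete.

| Work | Assumption on memory | Further assumption |
|---|---|---|
| Efroni et al. (2022) | the window decodes the state exactly, under all policies | none |
| Kara and Yüksel (2023); Cayci et al. (2024); Jordan and Kamgarpour (2026) | filter stability | ergodicity, concentrability or minorization |
| Golowich et al. (2022b) | implied by observability | $\gamma$-observability |
| Song et al. (2025) | generalized belief contraction | $\gamma$-observability |
| **PC-WS (this paper)** | **filter stability along the comparator** | **none** |

*Table 1: Oracle-free guarantees for learning finite POMDPs with window policies.*

### 1.1 Our Contributions

The starting point is the PC-PG algorithm of Agarwal, Henaff, Kakade and Sun (2020) for fully observed MDPs. It restarts policy optimization from a growing cover of earlier policies and evaluates by real rollouts. As a result, it pays for misspecification only under the comparator's distribution.

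We view a window as a misspecified state and add an exploration bonus suited to this view. A window is flagged when it is more likely *given the preceding window* than its total probability under the cover. The flag is computed from observations, yet acts as a count-based bonus on hidden states. The size of the cover is then governed by the rank rather than by the number of windows.

**Filter stability along one policy.** The main result assumes only finite rank.

**Theorem 1 (Informal).** *In time $(OA)^{CL}\mathrm{poly}(d,H,1/\epsilon)$, PC-WS finds $\hat\pi$ such that $V(\hat\pi)\ge V(\pi)-\epsilon-\widetilde O(H^{5/2}\sqrt{d\,\eta_L(\pi)})$ for all policies $\pi$ simultaneously. An error of order $\sqrt{d\,\eta_L(\pi)}$ is unavoidable without exponentially many episodes in $H$.*

In particular, belief contraction from the uniform prior suffices to learn a near-optimal policy in any finite POMDP.

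**Multi-step observability and overcomplete models.** Golowich et al. (2022a) ask for multi-step versions of observability that yield positive results, and for guarantees with more states than observations. We give an answer that applies to learning as well as planning.

**Theorem 2 (Informal).** *In time $(OA)^{Cm\gamma^{-2}\log(dH/\epsilon)}$, PC-WS competes with every policy whose own next $m$ steps are $\gamma$-informative at least once in every $m$ steps. Other policies may receive no information at all.*

### 1.2 Related Work

The closest results are those of Golowich et al. (2022b) and Song et al. (2025). The former build a policy cover from a barycentric spanner of observation distributions, and use observability to conclude that it covers the hidden states. The latter extend that analysis to general window lengths. Their error is linear in a generalized contraction parameter, with a factor $\mathrm{poly}(S,O,H,1/\gamma)$, where $S$ is the number of states. Our error has a square root, but depends on neither $O$ nor $\gamma$.

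Golowich et al. (2023) treat multi-step observability for uncontrolled hidden Markov models. Dobson et al. (2026) study quasi-polynomial planning in decodable POMDPs. Uehara et al. (2022) learn efficiently under deterministic latent dynamics. Revealing POMDPs and well-conditioned predictive state representations are learnable from polynomially many samples, by algorithms that are not computationally efficient (Jin et al., 2020; Liu et al., 2022; Chen et al., 2023).

Several ingredients are borrowed. The outer loop and the comparator-based analysis follow Agarwal et al. (2020), who do not consider filter stability. Paying maximal reward on leaving a known set goes back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). The inner optimizer is a form of policy search by dynamic programming (Bagnell et al., 2003). Our potential lemma is related to the $\ell_1$ pigeonhole argument of Liu et al. (2022), and its proof uses a maximum-volume basis (Awerbuch and Kleinberg, 2008) and the classical determinant sum for the volume of a zonotope. Square-root potentials for filter stability appear in Golowich et al. (2022a).

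## 2 Setting

Let $\mathcal O$ and $\mathcal A$ be finite sets of sizes $O$ and $A\ge2$, let $\mathcal X=\mathcal O\times\mathcal A$, and let $H\ge2$. At step $h\in[H]$ the history is $\tau_h=x_{1:h-1}$. The environment draws $o_h\sim P(\cdot\mid\tau_h)$, the agent draws $a_h\sim\pi(\cdot\mid\tau_h,o_h)$, and $x_h=(o_h,a_h)$. The reward functions $r_h:\mathcal X\to[0,1]$ are known, and $V(\pi)=\mathbb E_\pi\sum_h r_h(x_h)$. The learner does not know $P$ and can only run episodes from the start.

For a string $y$ that continues $\tau$, let $P(y\mid\tau)$ be the product of its observation probabilities and $\pi(y\mid\tau)$ the product of its action probabilities. The conditional probability of $y$ is their product. Call $\tau$ *feasible* if $P(\tau\mid\emptyset)>0$.

**Predictive states.** The *predictive state* of a feasible history is the function $F_\tau(y)=P(y\mid\tau)$, defined on all continuations that fit in the horizon, including the empty one (Singh et al., 2004). Let $\mathcal V_h$ be the span of the predictive states at step $h$, and $\mathcal P_h$ their convex hull. The environment has *rank at most $d$* if $\dim\mathcal V_h\le d$ for all $h$.

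For $v\in\mathcal V_h$ and a string $z$, define $v|_z(y)=v(zy)$, so that $F_\tau|_z=F_\tau(z)F_{\tau z}$. If $v$ is a nonnegative combination of predictive states and $v(z)>0$, its *Bayes update* is
$$v^z=v|_z/v(z)\in\mathcal P_{h+|z|}.$$

We use the policy-weighted norm (as in Chen et al., 2023) and its distance,
$$\|v\|=\max_\pi\sum_{y\in\mathcal X^{H-h+1}}\pi(y)|v(y)|,\qquad \Delta(F,F')=\tfrac12\|F-F'\|.$$
The maximum is over policies for steps $h,\dots,H$. Thus $\Delta(F,F')\le1$ is the largest total variation distance that a policy can produce between the two laws of the remaining trajectory.

For any such policy, any $v\in\mathcal V_h$, and sums over $z\in\mathcal X^j$,
$$\sum_z\pi(z)=O^j,\qquad \sum_z\pi(z)v(z)=v(\emptyset),\qquad \sum_z\pi(z)|v(z)|\le\sum_z\pi(z)\,\|v|_z\|\le\|v\|. \tag{1}$$
The identities follow by summing out one step at a time, and the second implies $|v(\emptyset)|\le\|v\|$. For the last inequality, follow $\pi$ for $j$ steps and then switch to the policy attaining $\|v|_z\|$.

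**POMDPs.** In a POMDP with $S$ hidden states, let $b_h$ be the law of the state $s_h$ given $\tau_h$. Each distribution $b$ on states determines a function $F_b$ that is linear in $b$, and $F_{\tau_h}=F_{b_h}$. Hence the rank is at most $S$, and $\|F_b-F_{b'}\|\le\|b-b'\|_1$.

**Notation.** Fix $1\le L\le H-1$ and put $t(h)=\max\{1,h-L\}$. The *window* at step $h$ is $z_h=x_{t(h):h-1}$. The *memory* $w_h=z_{t(h)}z_h$ consists of the last two windows. The letter $C$ denotes a universal constant.

## 3 The Policy Cover–Window Search (PC-WS) Algorithm

In round $n$ the algorithm holds a cover $\pi^1,\dots,\pi^n$. Its unnormalized predictive state at step $t$ is
$$\mu_t=\sum_{i=1}^n\mathbb E_{\pi^i}[F_{\tau_t}].$$
To *probe* $(t,y)$, follow a uniformly random member of the cover for $t-1$ steps, and then play the actions in $y$ whatever is observed. The probe *succeeds* if the observations match $y$, which has probability $\mu_t(y)/n$.

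> **Algorithm 1: PC-WS**
>
> 1. **Input:** window length $L$, rounds $N$, tolerance $\xi$, batch size $M$.
> 2. Let $\pi^1$ be the uniform policy.
> 3. For $n=1,\dots,N$:
>    - For every $t$ and every continuation $y$ of length at most $2L$, let $\hat\mu_t(y)$ be $n$ times the fraction of successes in $M$ probes of $(t,y)$.
>    - Define the flags $B_h$ by (2).
>    - Compute $\pi^{n+1}$ by Algorithm 2.
> 4. Run each of $\pi^2,\dots,\pi^{N+1}$ for $M$ episodes. Return the one with the largest average reward.

**Bonus construction.** Write a memory at step $h$ as $w=z^-z$, where $z$ starts at $t=t(h)$ and $z^-$ starts at $t^-=t(t)$. Its flag is
$$B_h(w)=\mathbf 1\Big\{\big(\hat\mu_t(z)+\xi\big)\big(\hat\mu_{t^-}(z^-)+\xi\big)<\hat\mu_{t^-}(z^-z)-\xi\Big\}. \tag{2}$$
Up to the tolerance, this tests whether $\mu_t(z)$ is smaller than the cover's conditional probability of $z$ given $z^-$.

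Once a flag is raised, every remaining step pays $1$. Formally, a memory $w$ at step $h$ and a continuation $y=x_{h:H}$ determine memories $w_h=w,w_{h+1},\dots,w_H$. The *stopped return* $R_h(w,y)\in[0,H]$ is a sum over steps $j=h,\dots,H$. Step $j$ contributes $1$ if $B_i(w_i)=1$ for some $h\le i\le j$, and $r_j(x_j)$ otherwise.

**Policy optimization.** We optimize the stopped return backward in time. Every value comes from a real rollout, so errors on windows where the filter is unstable are not propagated by Bellman backups.

> **Algorithm 2: Window Search**
>
> For $h=H,\dots,1$:
>
> 1. For every memory $w=z^-z$ and every $(o,a)$, let $\hat Q_h(w,o,a)$ be the average of $M$ independent samples, each obtained as follows.
>    - Probe $(t(h),\,z(o,a))$. On failure, the sample is $0$.
>    - On success, finish the episode with $\pi^{n+1}_{h+1:H}$, acting as though the history so far ended in $w(o,a)$. The sample is $nR_h(w,x_{h:H})$.
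> 2. Set $\pi^{n+1}_h(w,o)\in\arg\max_a\hat Q_h(w,o,a)$.

The probe conditions only on $z$. The older window $z^-$ is supplied to the policy and the flags, whether or not it occurred.

**Intuition for POMDPs.** Let $c(s)$ be the sum over the cover of the probabilities of reaching hidden state $s$ at step $t$. Then $\mu_t(z)\ge c(s)P(z\mid s)$. On a flagged window, $P(z\mid s)$ is therefore at most $1/c(s)$ times the predicted probability of $z$. Predicted probabilities sum to one, so the chance of a flag starting from $s$ is at most $1/c(s)$. This holds even when the prediction is wrong.

## 4 Theory and Examples

We first give two applications, then the general theorem from which they follow, and finally a lower bound. Throughout, $\epsilon,\delta\in(0,1)$, and $d$ is a known upper bound on the rank. Let $N$ be the least positive integer with $N\ge6H^2d\log(e(N+2))/\epsilon$, and set
$$\ell=\log(e(N+2)),\qquad \xi=\frac{\epsilon}{48H^3NO^{2L}},\qquad M=\Big\lceil\frac{N^2}{2\xi^2}\log\frac{6NH(OA)^{2L+1}}{\delta}\Big\rceil .$$
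Then $\ell\le C\log(dH/\epsilon)$. PC-WS uses at most $3NH(OA)^{2L+1}M$ episodes, so its sample size and running time are both at most
$$(OA)^{CL}\,\mathrm{poly}\big(d,H,1/\epsilon,\log(1/\delta)\big). \tag{3}$$

### 4.1 Belief Contraction without Observability

**Theorem 3 (Approximately Markov windows).** *Consider a POMDP with $S$ states, and take $d=S$. Suppose there are maps $f_h$ from windows to distributions on states, unknown to the learner, with*
$$\mathbb E_\pi\|b_h-f_h(z_h)\|_1\le\kappa\qquad\text{for all }\pi\text{ and all }L<h\le H.$$
*With probability at least $1-\delta$, PC-WS returns $\hat\pi$ with*
$$V(\hat\pi)\ge\max_\pi V(\pi)-\epsilon-9H^{5/2}\sqrt{S\ell\kappa}.$$

**Remark.** Taking $f_h$ to be the filter started from the uniform prior gives the belief contraction error of Golowich et al. (2023) and Song et al. (2025). Their beliefs are taken after the observation, so their window length $L$ corresponds to our $L+1$. Theorem 3 thus shows that the running time suggested by the heuristic in Song et al. is attainable with no observability assumption.

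### 4.2 Revealing Comparators

**Definition 1.** Let $m\ge1$ and $\gamma\in(0,1]$. A feasible history $\tau$ at step $h\le H-m+1$ is *revealing for $\pi$* if
$$\sum_{y\in\mathcal X^m}\pi(y\mid\tau)\,|F_\tau(y)-F(y)|\ge\gamma\|F_\tau-F\|\qquad\text{for all }F\in\mathcal P_h.$$
The policy $\pi$ is *$(m,\gamma)$-revealing* if, almost surely under $\pi$, any $m$ consecutive steps in $[H-m+1]$ include one whose history is revealing for $\pi$.

**Theorem 4 (Learning against revealing comparators).** *Take*
$$L=\min\big\{H-1,\ 2m\lceil100\gamma^{-2}\log(81H^5d\ell/\epsilon^2)\rceil\big\}.$$
*With probability at least $1-\delta$, $V(\hat\pi)\ge V(\pi)-2\epsilon$ for every $(m,\gamma)$-revealing policy $\pi$.*

The condition compares laws of $m$-step strings, so it does not force $S\le O$. It also allows sensors that work only after certain actions. The learner need not know which actions these are.

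**Remark.** A POMDP is $\gamma$-observable if its emission matrices satisfy $\|\mathbb O_h(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$. Every policy is then $(1,\gamma)$-revealing, so Theorem 4 recovers the quasi-polynomial learning theorem of Golowich et al. (2022b), with exponent $C\gamma^{-2}\log(SH/\epsilon)$. Already in this case, quasi-polynomial time is necessary under the Exponential Time Hypothesis (Golowich et al., 2022a).

### 4.3 Agnostic Guarantees with Bounded Instability

Let $\mathcal R_t$ be the convex hull of the roll-in states $\mathbb E_{\pi'}[F_{\tau_t}]$ over all policies $\pi'$.

**Definition 2 (Instability).** Writing $z=x_{t:t+L-1}$, set
$$\eta_L(\pi)=\max_{1\le t\le H-L}\ \sup_{\nu\in\mathcal R_t}\ \mathbb E_\pi\,\Delta\big(F_{\tau_{t+L}},\,(F_{\tau_t}+\nu)^z\big).$$

In words, we mix the correct prior equally with a wrong one, filter for $L$ steps along a trajectory of $\pi$, and measure the remaining prediction error.

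**Theorem 5 (Agnostic guarantee of PC-WS).** *In every environment of rank at most $d$, PC-WS has complexity (3). With probability at least $1-\delta$, its output satisfies*
$$V(\hat\pi)\ge V(\pi)-\epsilon-9H^{5/2}\sqrt{d\,\ell\,\eta_L(\pi)}\qquad\text{for all policies }\pi.$$

The comparator may use its entire history. The factor multiplying $\sqrt{\eta_L(\pi)}$ is independent of $O$, $A$ and $L$, so exponential forgetting at any rate permits a logarithmic window.

**Remark (Comparison with transfer error).** The agnostic theorem of Agarwal et al. (2020) assumes that critics fitted under the algorithm's covers are accurate under the comparator. Here the corresponding statement is proved (Lemma 9) from a property of the comparator and the environment.

### 4.4 The Error Term is Necessary

**Theorem 6 (Lower bound).** *Let $k\ge1$ and $0<\eta\le1/k$. There is a family of POMDPs with $2k+1$ states and $k+2$ observations with the following properties.*

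1. *Each member has an optimal policy $\pi^\star$ with $\eta_L(\pi^\star)\le\eta$ for every $L$.*
2. *For any algorithm using at most $A^{H-1}/4-1$ episodes, there is a member on which $V(\hat\pi)\le V(\pi^\star)-\frac12\sqrt{k\eta}$ with probability at least $1/2$.*

So Theorem 5 is optimal in $d$ and $\eta_L(\pi)$, up to logarithms and powers of $H$. Exponential dependence on $L$ is also necessary. Take $k=\eta=1$ and $H=L+1$. Then every policy has $\eta_L=0$, because $\mathcal R_1=\{F_\emptyset\}$, yet order $A^L$ episodes are needed.

## 5 Discussion

A policy cover can explore hidden states that the learner cannot identify, and this makes filter stability sufficient for learning. We have not optimized the polynomial factors or the constant in the exponent. We also leave open whether $\sqrt\kappa$ can be replaced by $\kappa$ in Theorem 3, whose all-policy hypothesis is not covered by Theorem 6.

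## Appendix A: Analysis of One Round

### A.1 Estimates and Flags

In round $n$, define for $v\in\mathcal V_h$
$$J_h(v;w,o,a)=\sum_{y\in\mathcal X^{H-h}}v\big((o,a)y\big)\;\pi^{n+1}\big(y\mid w(o,a)\big)\;R_h\big(w,(o,a)y\big).$$
This is linear in $v$. Each sample used for $\hat Q_h(w,o,a)$ has mean $J_h(\mu_{t(h)}|_z;w,o,a)$, where $w=z^-z$.

The algorithm forms at most $3NH(OA)^{2L+1}$ estimates. Conditionally on the past, each is an average of $M$ independent samples. These lie in $[0,N]$ for $\hat\mu$, and in $[0,NH]$ otherwise. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$:

- every $\hat\mu_t(y)$ is within $\xi$ of $\mu_t(y)$;
- every $\hat Q_h$ and every final value estimate is within $H\xi$ of its mean.

Appendices A–C assume this event, which does not involve the comparator.

When $\mu_{t(h)}(z_h)>0$, let
$$\bar F_h=(\mu_{t(h)})^{z_h}$$
be the filter started from the cover. In the notation of (2), $\bar F_t(z)=\mu_{t^-}(z^-z)/\mu^-$, where $\mu^-=\mu_{t^-}(z^-)$.

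**Lemma 7 (Flags).**

*(a) If $B_h(z^-z)=1$, then $\mu^->0$ and $\mu_t(z)<\bar F_t(z)$.*

*(b) If $B_h(z^-z)=0$ and $\mu^->0$, then $\bar F_t(z)\le\mu_t(z)+6N\xi/\mu^-$.*

*Proof.* In case (a), (2) gives $\mu_t(z)\mu^-<\mu_{t^-}(z^-z)\le\mu^-$, and both claims follow. In case (b),
$$\mu_{t^-}(z^-z)\le2\xi+(\mu_t(z)+2\xi)(\mu^-+2\xi)\le\mu_t(z)\mu^-+6N\xi,$$
because $\mu_t(z),\mu^-\le N$, $2\xi\le1$ and $N\ge2$. Divide by $\mu^-$. ∎

### A.2 Performance of Window Search

Fix a comparator $\pi$. Let $\sigma$ be the first flagged step, with $\sigma=\infty$ if there is none. The event $\{\sigma>h\}$ is determined by $\tau_h$. Put $\zeta=6NO^L\xi$ and
$$D_h=\min\Big\{1,\ \Delta(F_{\tau_h},\bar F_h)+\frac{\zeta}{\mu_{t(h)}(z_h)}\Big\},\qquad e_h=\mathbb E_\pi\big[\mathbf 1\{\sigma>h\}D_h\big],$$
with $D_h=1$ if $\mu_{t(h)}(z_h)=0$. Let $\tilde V$ denote the expectation of the stopped return $R_1$.

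**Lemma 8 (Policy search).** $\tilde V(\pi)-\tilde V(\pi^{n+1})\le2H\sum_{h=1}^He_h$.

*Proof.* Let $\pi^{(h)}$ follow $\pi$ before step $h$ and $\pi^{n+1}$ from step $h$ on. Then $\pi^{(1)}=\pi^{n+1}$ and $\pi^{(H+1)}=\pi$. The policies $\pi^{(h)}$ and $\pi^{(h+1)}$ induce the same law of $\tau_h$, and their returns agree when $\sigma\le h$. Hence
$$\tilde V(\pi^{(h+1)})-\tilde V(\pi^{(h)})=\mathbb E_\pi\big[\mathbf 1\{\sigma>h\}\,G_{\tau_h}(F_{\tau_h})\big],$$
where
$$G_{\tau_h}(F)=\sum_{o,a}\pi(a\mid\tau_h,o)J_h(F;w_h,o,a)-\sum_oJ_h\big(F;w_h,o,\pi^{n+1}_h(w_h,o)\big).$$

Fix $\tau_h$. Each of the two sums is the expectation of a $[0,H]$-valued function, under a fixed policy, in the environment $F$. So $G_{\tau_h}(F_{\tau_h})\le H$. If $\mu_{t(h)}(z_h)>0$, we also have
$$G_{\tau_h}(F_{\tau_h})\le G_{\tau_h}(\bar F_h)+2H\Delta(F_{\tau_h},\bar F_h).$$
The chosen action maximizes an $H\xi$-accurate estimate of $\mu_{t(h)}(z_h)J_h(\bar F_h;w_h,o,\cdot)$. Summing over $o$ gives $G_{\tau_h}(\bar F_h)\le2HO\xi/\mu_{t(h)}(z_h)$. Since $O\xi\le\zeta$, in all cases $G_{\tau_h}(F_{\tau_h})\le2HD_h$. Sum over $h$. ∎

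### A.3 Transfer to the Comparator

The next lemma prevents compounding. The error at one window passes to the next with coefficient one.

**Lemma 9 (Transfer).** *For every $h$, $e_h\le H\big((n+1)\eta_L(\pi)+O^L\zeta\big)$.*

*Proof.* We first rewrite Definition 2. Fix $\tau=\tau_t$ and write $p(z)=F_\tau(z)$. The update $(F_\tau+\nu)^z$ is the average of $F_{\tau z}$ and $\nu^z$ with weights proportional to $p(z)$ and $\nu(z)$. So the expectation in Definition 2 equals
$$\mathbb E_{\tau\sim\pi}\sum_{z:\,p(z)\nu(z)>0}\pi(z\mid\tau)\,\frac{p(z)\nu(z)}{p(z)+\nu(z)}\,\Delta(F_{\tau z},\nu^z). \tag{4}$$

If $h\le L+1$, then $t(h)=1$ and $\mu_1=nF_\emptyset$. Thus $\bar F_h=F_{\tau_h}$, and $e_h\le\sum_{z\in\mathcal X^{h-1}}\pi(z)\zeta/n\le O^L\zeta$.

Now let $h>L+1$ and $t=h-L$. Write $p=(p-\mu_t)_++\min\{p,\mu_t\}$. Since $D_h\le1$,
$$e_h\le\mathbb E_\pi\big[\mathbf 1\{\sigma>t\}\,T_1\big]+\mathbb E_\pi[T_2],$$
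where, for $\tau=\tau_t$,
$$T_1=\sum_{z:\,B_h(z_tz)=0}\pi(z\mid\tau)\big(p(z)-\mu_t(z)\big)_+,\qquad T_2=\sum_z\pi(z\mid\tau)\min\{p(z),\mu_t(z)\}\,D_h(\tau z).$$

*First term.* Always $T_1\le1$. If $\mu^->0$, Lemma 7(b) and (1) give
$$T_1\le\sum_z\pi(z\mid\tau)\big(p(z)-\bar F_t(z)\big)_++\frac{6NO^L\xi}{\mu^-}\le\Delta(F_\tau,\bar F_t)+\frac{\zeta}{\mu^-}.$$
Here the weighted sum of positive parts is half the weighted sum of absolute values, since both laws have mass one. Therefore $T_1\le D_t$.

*Second term.* Let $\nu=\mu_t/n\in\mathcal R_t$, so that $\bar F_h=\nu^z$. For positive numbers $p$ and $q$,
$$\min\{p,nq\}\le(n+1)\frac{pq}{p+q}.$$
By (4), the $\Delta$ part of $D_h$ contributes at most $(n+1)\eta_L(\pi)$ to $\mathbb E_\pi[T_2]$. The other part contributes at most $\zeta\sum_z\pi(z\mid\tau)=O^L\zeta$.

Thus $e_h\le e_{h-L}+(n+1)\eta_L(\pi)+O^L\zeta$, and the lemma follows by induction. ∎

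## Appendix B: The Potential Function Argument

Let $q_{n,h}$ be the probability under $\pi^{n+1}$ that the round-$n$ flag $B_h(w_h)$ equals $1$. The following bound uses no stability.

**Lemma 10.** *For every $h$, $\sum_{n=1}^Nq_{n,h}\le3d\ell$.*

*Proof.* Let $t=t(h)$ and $k=\dim\mathcal V_t\le d$. For feasible histories $u_1,\dots,u_k$ at step $t$, write $[u_1,\dots,u_k]$ for the determinant of their predictive states in a fixed basis. Choose $\tau^1,\dots,\tau^k$ to maximize its absolute value, and scale the determinant so that this maximum is $1$.

Define measures on feasible histories, and a potential, by
$$\lambda_n=\frac1k\sum_{j=1}^k\delta_{\tau^j}+\sum_{i=1}^n\mathrm{Law}_{\pi^i}(\tau_t),\qquad \Phi_n=\sum_{u_1,\dots,u_k}\big|[u_1,\dots,u_k]\big|\prod_{j=1}^k\lambda_n(u_j).$$
Then $\Phi_1\ge k!/k^k\ge e^{-k}$ and $\Phi_{N+1}\le(N+2)^k$.

Expand $\Phi_{n+1}$ and keep only the terms of degree zero and one in the newly added law. This gives
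$$\Phi_{n+1}\ge\Phi_n+\mathbb E_{\pi^{n+1}}[\Gamma(\tau_t)],\qquad \Gamma(\tau)=k\sum_{u_2,\dots,u_k}\big|[\tau,u_2,\dots,u_k]\big|\prod_{j=2}^k\lambda_n(u_j). \tag{5}$$

Fix a feasible $\tau$ at step $t$, with window $z^-$, and define the linear functional
$$g(v)=\sum_{z\in\mathcal X^{h-t}}\pi^{n+1}(z\mid\tau)\,B_h(z^-z)\,v(z).$$
The conditional probability of the flag given $\tau$ is $g(F_\tau)$. By (1), $0\le g(F_u)\le1$ for every feasible $u$.

We also have $g(\mu_t)\le1$. Indeed, by Lemma 7(a), either $g=0$ or $g(\mu_t)\le g(\bar F_t)\le1$. Consequently $\sum_u\lambda_n(u)g(F_u)\le2$.

Cramer's rule, as a polynomial identity, gives for all $u_1,\dots,u_k$
$$[u_1,\dots,u_k]\,g(F_\tau)=\sum_{j=1}^kg(F_{u_j})\,[u_1,\dots,u_{j-1},\tau,u_{j+1},\dots,u_k].$$
Take absolute values and sum against $\prod_j\lambda_n(u_j)$ to get $\Phi_n\,g(F_\tau)\le2\Gamma(\tau)$.

By (5), $\Phi_{n+1}\ge\Phi_n(1+q_{n,h}/2)$. Since $\log(1+q/2)\ge q/3$ on $[0,1]$,
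$$\sum_{n=1}^Nq_{n,h}\le3\log(\Phi_{N+1}/\Phi_1)\le3k\log(e(N+2))\le 3d\ell.\qquad∎$$

## Appendix C: Analysis for the Agnostic Setting (Theorem 5)

Fix $\pi$ and write $\eta=\eta_L(\pi)$. The stopped return is at least the true return. It exceeds the true return by at most $H$, and only if a flag is raised. Lemmas 8 and 9, with $2H^3O^L\zeta=\epsilon/4$, therefore give in every round
$$V(\pi)\le V(\pi^{n+1})+H\sum_hq_{n,h}+2H^3(n+1)\eta+\epsilon/4.$$

For any $N'\le N$, average over $n\le N'$ and apply Lemma 10. The final selection loses at most $2H\xi\le\epsilon/4$, so
$$V(\pi)-V(\hat\pi)\le\frac{3H^2d\ell}{N'}+2H^3(N'+1)\eta+\frac\epsilon2. \tag{6}$$

If $\eta=0$, take $N'=N$. Otherwise put $x=\sqrt{d\ell/(H\eta)}$ and $E=H^{5/2}\sqrt{d\ell\eta}$. If $x<1$, then $E>H$ and the claim is trivial. If $x\ge1$, take $N'=\min\{N,\lceil x\rceil\}$. The first term of (6) is then at most $\max\{\epsilon/2,3E\}$, and the second is at most $6H^3x\eta=6E$. The total is at most $\epsilon+9E$. ∎

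## Appendix D: Analysis under Belief Contraction (Theorem 3)

By Theorem 5, it suffices to show that $\eta_L(\pi)\le\kappa$ for every $\pi$. Fix $t$ and $\nu\in\mathcal R_t$, and write $U_z=F_{f_{t+L}(z)}$. By the triangle inequality, (4) is at most
$$\mathbb E_{\tau\sim\pi}\sum_z\pi(z\mid\tau)\,\tfrac12\big\|F_\tau|_z-F_\tau(z)U_z\big\|\;+\;\mathbb E_{\tau\sim\pi}\sum_z\pi(z\mid\tau)\,\tfrac12\big\|\nu|_z-\nu(z)U_z\big\|.$$
The first term equals $\mathbb E_\pi\Delta(F_{\tau_{t+L}},U_z)$, which is at most $\kappa/2$.

The second term is convex in $\nu$, so we may assume that $\nu=\mathbb E_{\tau'\sim\pi'}F_{\tau'}$ for a single policy $\pi'$. For fixed $\tau$, convexity bounds the inner sum by
$$\mathbb E_{\tau'\sim\pi'}\sum_z\pi(z\mid\tau)\,F_{\tau'}(z)\,\Delta(F_{\tau'z},U_z).$$
This is the expectation of $\Delta(F_{\tau_{t+L}},U_z)$ under the policy that follows $\pi'$ for $t-1$ steps and then acts as $\pi$ would after $\tau$. By hypothesis, it is also at most $\kappa/2$. ∎

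## Appendix E: Analysis for Revealing Comparators (Theorem 4)

For $v\in\mathcal V_h$ and $F\in\mathcal P_h$, define
$$\Psi(v)=\big(4\|v\|^2-v(\emptyset)^2\big)^{1/4},\qquad W(v,F)=\min_{c\in\mathbb R}\Psi(v-cF).$$
We have $3\|v\|^2\le\Psi(v)^4\le4\|v\|^2$, so the minimum is attained. Also $\Psi(cv)=|c|^{1/2}\Psi(v)$.

**Lemma 11 (Contraction over one block).** *Let $F=F_\tau$, $v\in\mathcal V_h$ and $\beta\in[0,1]$. Write $\pi(y)=\pi(y\mid\tau)$ for $y\in\mathcal X^j$. Suppose that*
$$\sum_y\pi(y)\,|v(y)-v(\emptyset)F(y)|\ge\beta\,\|v-v(\emptyset)F\|.$$
*Then*
$$\sum_{y:\,F(y)>0}\pi(y)F(y)\;W\big(v|_y/F(y),\,F^y\big)\le e^{-\beta^2/100}\,W(v,F).$$

*Proof.* Let $u=v-cF$ attain $W(v,F)$. Using the same $c$ after each $y$, the left side is at most
$$\sum_y\pi(y)\sqrt{F(y)}\,\Psi(u|_y). \tag{7}$$
If $u=0$, we are done. Otherwise define
$$\alpha_\pm=2\|u\|\pm u(\emptyset)>0,\qquad q_\pm(y)=\frac{\pi(y)\big(2\|u|_y\|\pm u(y)\big)}{\alpha_\pm},\qquad p(y)=\pi(y)F(y).$$
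By (1), $p$ is a probability vector, and each $q_\pm$ is nonnegative with sum at most one. By Cauchy–Schwarz, (7) equals
$$\Psi(u)\sum_yp^{1/2}(q_+q_-)^{1/4}\le\Psi(u)\Big(\sum_y\sqrt{pq_+}\Big)^{1/2}\Big(\sum_y\sqrt{pq_-}\Big)^{1/2}. \tag{8}$$
For $q=q_\pm$, another application of Cauchy–Schwarz gives
$$\|p-q\|_1^2\le\sum_y(\sqrt p-\sqrt q)^2\sum_y(\sqrt p+\sqrt q)^2\le8\Big(1-\sum_y\sqrt{pq}\Big). \tag{9}$$

It remains to show that one of $q_\pm$ is far from $p$. Let $u_0=v-v(\emptyset)F$, which also equals $u-u(\emptyset)F$. Direct substitution shows that
$$\pi(y)u_0(y)=\tfrac12\big[\alpha_+(q_+(y)-p(y))-\alpha_-(q_-(y)-p(y))\big].$$
The hypothesis therefore gives $\beta\|u_0\|\le2\|u\|\max_\pm\|q_\pm-p\|_1$.

By minimality, $\Psi(u)\le\Psi(u_0)$, so $\|u_0\|\ge\frac{\sqrt3}{2}\|u\|$. Hence $\max_\pm\|q_\pm-p\|_1\ge\sqrt3\beta/4$. By (9), one sum on the right of (8) is at most $1-3\beta^2/128$, and the other is at most one. Finally, $(1-3\beta^2/128)^{1/2}\le e^{-\beta^2/100}$. ∎

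**Lemma 12.** *If $\pi$ is $(m,\gamma)$-revealing, then $\eta_L(\pi)\le\exp\big(-\gamma^2\lfloor L/(2m)\rfloor/100\big)$.*

*Proof.* Fix $t$ and $\nu\in\mathcal R_t$, and condition on $\tau_t$. For $t\le h\le t+L$ and $z=x_{t:h-1}$, put
$$v_h=\nu|_z/F_{\tau_t}(z),\qquad W_h=W(v_h,F_{\tau_h}).$$
Each $v_h$ is a nonnegative multiple of an element of $\mathcal P_h$. Initially, $W_t\le\Psi(\nu)=3^{1/4}$.

Divide the window into blocks from left to right. At step $h$, take a *revealing block* of length $m$ if $\tau_h$ is revealing for $\pi$ and $h+m\le t+L$. Otherwise take an ordinary block of length one. This choice depends only on $\tau_h$. Whenever at least $2m$ steps remain, a revealing block is completed within the next $2m$ steps. So the number $K$ of revealing blocks is at least $\lfloor L/(2m)\rfloor$ almost surely.

Lemma 11 applies with $\beta=\gamma$ on revealing blocks and with $\beta=0$ on ordinary blocks. Hence $W_h$, multiplied by $e^{\gamma^2/100}$ for each completed revealing block, is a supermartingale along block endpoints. It follows that
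$$\mathbb E_\pi\big[e^{\gamma^2K/100}\,W_{t+L}\big]\le3^{1/4}.$$

At the end of the window, write $F=F_{\tau_{t+L}}$ and $v=v_{t+L}$, and let $u=v-cF$ attain $W_{t+L}$. The contaminated filter in Definition 2 is $(F+v)/(1+v(\emptyset))$. Its distance from $F$ is at most
$$\tfrac12\|v-v(\emptyset)F\|=\tfrac12\|u-u(\emptyset)F\|\le\|u\|\le W_{t+L}^2/\sqrt3.$$
This distance is also at most one, so it is at most its own square root, and hence at most $3^{-1/4}W_{t+L}$. Take expectations. ∎

*Proof of Theorem 4.* If $L=H-1$, then $\eta_L(\pi)=0$. Otherwise Lemma 12 gives $\eta_L(\pi)\le\epsilon^2/(81H^5d\ell)$. Apply Theorem 5. ∎

## Appendix F: Proof of the Lower Bound (Theorem 6)

We add labels to the combination lock used by Krishnamurthy et al. (2016).

**Construction.** Let $\theta=\sqrt{\eta/k}\le1/k$, and fix a secret $a^\star\in\mathcal A^{H-1}$. There is an absorbing idle state with label $0$. For each label $j\in[k]$, there are two states, $(j,\text{good})$ and $(j,\text{bad})$.

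An episode starts in $(j,\text{good})$ with probability $\theta$ for each $j$, and in the idle state otherwise. At step $h<H$, a good state turns bad if $a_h\ne a_h^\star$. No other transitions occur. Every state emits its label, except that good states emit a special symbol $\star$ at step $H$. The only reward is $1$ for observing $\star$. Playing the secret is an optimal policy $\pi^\star$, with value $k\theta=\sqrt{k\eta}$.

**Instability.** We evaluate (4). For $t=1$ it vanishes. For $t\ge2$ the history determines the label, and the window ends by step $H-1$.

If the label is $0$, then $\nu^z=F_{\tau z}$, so there is no contribution. If the label is $j\ge1$, then $p(z)=1$ for the window that $\pi^\star$ produces, while $\nu(z)=\theta$ for every $\nu\in\mathcal R_t$. The inner sum is then at most $\theta$. This case has probability $k\theta$, so $\eta_L(\pi^\star)\le k\theta^2=\eta$.

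**Hardness.** Draw the secret uniformly. Let the algorithm use $T$ episodes, and regard one execution of its output as episode $T+1$. Couple this run with a *null run* that has the same labels and the same internal randomness, but in which every state always emits its label. The null run is independent of the secret. The two runs agree until the secret has been played in full for the first time.

A reward in episode $T+1$ therefore requires both that its label is nonzero and that one of the $T+1$ action sequences of the null run equals the secret. Hence
$$\mathbb E\,V(\hat\pi)\le k\theta\,\frac{T+1}{A^{H-1}}\le\frac{k\theta}{4}.$$
The same bound holds for some fixed secret. For that secret, Markov's inequality gives $V(\hat\pi)\le k\theta/2=V(\pi^\star)-\frac12\sqrt{k\eta}$ with probability at least $1/2$. ∎
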